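# A short proof of convergence rates for the discrepancy principle under variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofmann and Mathé proved convergence rates for Tikhonov regularization in Banach spaces, assuming that a variational inequality with a concave index function holds at the minimizers involved. We give a shorter proof of their theorem on the discrepancy principle on a geometric grid, without immediate stop. The factor by which the last rejected residual exceeds the threshold cancels from a single chain of inequalities. This lowers the constant in the upper bound for the excess penalty and includes the misfit exponent $p=1$. For $p>1$ we also recover their results for the a priori choice and for the Lepskiĭ principle, the latter for metric error measures, small noise and an admissible starting value.

AMS classification scheme numbers: 65J20, 47J06, 47A52

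## 1. Introduction

Let $F:\mathcal D(F)\subseteq X\to Y$ be a possibly nonlinear operator between Banach spaces. We wish to recover a solution $x^\dagger$ of the ill-posed equation $F(x)=y$ from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $\delta>0$. Tikhonov regularization uses minimizers $x_\alpha^\delta$ of

$$\mathcal T_\alpha^\delta(x):=\frac1p\|F(x)-y^\delta\|^p+\alpha\,\mathcal R(x),\qquad x\in\mathcal D(F), \tag{1.1}$$

where $1\le p<\infty$ and the penalty $\mathcal R:X\to[0,\infty]$ is finite at $x^\dagger$. We assume that minimizers exist, as they do under the standard conditions of [5, 10], and we fix one for each $\alpha>0$.

The error is measured by a functional $E\ge0$. An *index function* is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The following condition originates in [5], and we use it in the form given in [6].

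**Assumption VI.** *There are $0<\beta\le1$, a concave index function $\varphi$ and a set $\mathcal M\subseteq\mathcal D(F)$ with*

$$\beta E(x,x^\dagger)\le\mathcal R(x)-\mathcal R(x^\dagger)+\varphi(\|F(x)-y\|),\qquad x\in\mathcal M. \tag{1.2}$$

**Remark 1.** By the convention of [6, Remark 1], the set $\mathcal M$ contains every minimizer under consideration. Each statement below lists the minimizers that it needs.

Hofmann and Mathé [6] derived the rate $E(x_{\alpha_*}^\delta,x^\dagger)=\mathcal O(\varphi(\delta))$ from (1.2) for three choices of the parameter $\alpha_*$. Their central result, [6, Theorem 2], concerns the rule now called the sequential discrepancy principle (cf. [1]), which lowers $\alpha$ along a geometric grid until the residual is at most $\tau\delta$. If the accepted residual is also at least $\delta$, then $\mathcal R(x_{\alpha_*}^\delta)\le\mathcal R(x^\dagger)$ and the rate is immediate (cf. [2]). But the residual may jump below $\delta$, and the last rejected residual may lie far above $\tau\delta$. The difficulty is to bound $\alpha_*$ from below in spite of this.

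In [6, Lemma 2 and Corollary 2] this is done in three steps. The residual is converted into the misfit to the exact data by means of $(a+b)^p\le2^{p-1}(a^p+b^p)$, the resulting noise term is absorbed by a second estimate, and the monotonicity of $t^p/\varphi(t)$ is applied. Jin [7, proof of Theorem 2.1] obtains such a lower bound for $\tau\ge6$ from the same conversion, a case distinction and the inverse of $t^p/\varphi(t)$. For a priori choices there are also proofs by convex duality [4, 11].

Closest to our technique is Flemming's analysis of an a priori choice for linear equations [3, Theorems 6 and 9]. It keeps the residual $r$ as the variable and estimates $\varphi(r+\delta)$ by concavity, and we do the same. Our addition is to measure the rejected residual in units of the threshold $\tau\delta$. The unknown overshoot then appears as a common factor on both sides of one inequality and cancels (Lemma 1). No conversion, absorption, case distinction or auxiliary function is needed for the discrepancy principle. We know of no shorter proof of that theorem.

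Section 2 collects the basic inequalities, and Section 3 draws two estimates from them. Section 4 proves the three theorems, numbered as in [6]. Section 5 discusses the hypotheses, and the appendix contains two examples. The proofs do not rely on any cited result.

## 2. Methodology and basic inequalities

Concavity and $\varphi(0)=0$ give

$$\varphi(st)\le s\,\varphi(t),\qquad s\ge1,\ t\ge0. \tag{2.1}$$

We denote the residual and the excess penalty by

$$r_\alpha:=\|F(x_\alpha^\delta)-y^\delta\|,\qquad d_\alpha:=\mathcal R(x_\alpha^\delta)-\mathcal R(x^\dagger).$$

From $\mathcal T_\alpha^\delta(x_\alpha^\delta)\le\mathcal T_\alpha^\delta(x^\dagger)$ we have

$$r_\alpha^p+p\,\alpha\,d_\alpha\le\delta^p. \tag{2.2}$$

Since $\|F(x_\alpha^\delta)-y\|\le r_\alpha+\delta$, Assumption VI gives

$$0\le\beta E(x_\alpha^\delta,x^\dagger)\le d_\alpha+\varphi(r_\alpha+\delta)\qquad\text{if }x_\alpha^\delta\in\mathcal M. \tag{2.3}$$

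To compare constants with [6] we use the terminology of that paper.

**Definition (convergence region).** *For $K>0$ and $C\ge1$, the set $\mathcal F^{\rm conv}_{K,C}(\delta)$ consists of all $x\in\mathcal D(F)$ with*

$$|\mathcal R(x)-\mathcal R(x^\dagger)|\le K\varphi(C\delta)\quad\text{and}\quad\|F(x)-y\|\le C\delta.$$

By (1.2) and (2.1), if $x_{\alpha_*}^\delta\in\mathcal M\cap\mathcal F^{\rm conv}_{K,C}(\delta)$ for all small $\delta$, with $K$ and $C$ fixed, then as $\delta\to0$

$$E(x_{\alpha_*}^\delta,x^\dagger)=\mathcal O(\varphi(\delta)),\quad\|F(x_{\alpha_*}^\delta)-y\|=\mathcal O(\delta),\quad|d_{\alpha_*}|=\mathcal O(\varphi(\delta)). \tag{2.4}$$

## 3. Preliminary estimates

Assumption VI is in force in this section and the next. The first lemma is all that the discrepancy principle requires.

**Lemma 1.** *Let $p\ge1$ and $\tau>1$. If $x_\alpha^\delta\in\mathcal M$ and $r_\alpha>\tau\delta$, then*

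$$(\tau^p-1)\,\delta^p\le p\,\alpha\,\varphi((\tau+1)\delta).$$

*Proof.* Write $r_\alpha=s\tau\delta$ with $s>1$. We use, in this order, $1\le s\le s^p$, then (2.2), then (2.3) with $r_\alpha+\delta\le s(\tau+1)\delta$, and finally (2.1):

$$s\,(\tau^p-1)\delta^p\;\le\;r_\alpha^p-\delta^p\;\le\;-p\alpha\,d_\alpha\;\le\;p\alpha\,\varphi(s(\tau+1)\delta)\;\le\;s\,p\alpha\,\varphi((\tau+1)\delta).$$

Now cancel $s$. □

The second lemma serves the other two parameter choices. Put $\alpha_{AP}:=\delta^p/\varphi(\delta)$.

**Lemma 2.** *Let $p>1$ and $C_0:=2(1+p)^{1/(p-1)}$. If $\alpha\le\alpha_{AP}$ and $x_\alpha^\delta\in\mathcal M$, then*

$$\beta E(x_\alpha^\delta,x^\dagger)\le\frac{2\delta^p}{\alpha}\qquad\text{and}\qquad r_\alpha+\delta\le C_0\,\delta.$$

*Proof.* Write $r_\alpha=s\delta$ with $s\ge0$. By (2.1) we have $\varphi(r_\alpha+\delta)\le(1+s)\varphi(\delta)\le(1+s)\delta^p/\alpha$. Hence (2.2) and (2.3) give

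$$0\le\beta E(x_\alpha^\delta,x^\dagger)\le\frac{\delta^p}{\alpha}\Bigl(\frac{1-s^p}{p}+1+s\Bigr).$$

The bracket is at most $2$, by Bernoulli's inequality $s^p\ge1+p(s-1)$. This is the first assertion.

The bracket is also non-negative. For $u:=(1+s)/2$, convexity therefore gives $u^p\le(1+s^p)/2\le1+pu$. Thus $u\le1$ or $u^{p-1}\le1+p$, and in either case $r_\alpha+\delta=2u\delta\le C_0\delta$. □

## 4. Parameter choice

### 4.1. The a priori choice

**Theorem 1.** *Let $p>1$ and $\alpha_*=\alpha_{AP}$.*

*(i) If $x_{\alpha_*}^\delta\in\mathcal M$, then $\beta E(x_{\alpha_*}^\delta,x^\dagger)\le2\varphi(\delta)$ and $x_{\alpha_*}^\delta\in\mathcal F^{\rm conv}_{1,C_0}(\delta)$.*

*(ii) If $x_{\alpha_*}^\delta\in\mathcal M$ for all small $\delta$, then the rates (2.4) hold.*

*Proof.* Lemma 2 bounds the error and the misfit. With (2.3) and (2.2) it also gives $-\varphi(C_0\delta)\le d_{\alpha_*}\le\varphi(\delta)/p$. This proves (i), and (ii) follows as noted in Section 2. □

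This contains [6, Theorem 1], where $C_0$ is replaced by the larger constant $C_p:=2(2+p)^{1/(p-1)}$.

### 4.2. A posteriori choices

Fix $\alpha_0>0$ and $0<q<1$, and let $\Delta_q:=\{\alpha_j=q^j\alpha_0:\ j=1,2,\dots\}$.

**4.2.1. The discrepancy principle.** Given $\tau>1$, let $\alpha_*$ be the largest $\alpha\in\Delta_q$ with $r_\alpha\le\tau\delta$. It exists because $r_\alpha^p\le\delta^p+p\alpha\mathcal R(x^\dagger)$ by (2.2).

**Theorem 2.** *Let $p\ge1$, suppose that $\alpha_*<\alpha_1$ (no immediate stop), and put*

$$\kappa:=\frac1{q(\tau^p-1)}.$$

*(i) If $x_{\alpha_*}^\delta$ and $x_{\alpha_*/q}^\delta$ belong to $\mathcal M$, then*

$$-\varphi((\tau+1)\delta)\le d_{\alpha_*}\le\kappa\,\varphi((\tau+1)\delta),\qquad\beta E(x_{\alpha_*}^\delta,x^\dagger)\le(1+\kappa)\,\varphi((\tau+1)\delta),$$

*and $x_{\alpha_*}^\delta\in\mathcal F^{\rm conv}_{K,C}(\delta)$ with $K=\max\{1,\kappa\}$ and $C=\tau+1$.*

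*(ii) If these hypotheses hold for all small $\delta$, then the rates (2.4) hold.*

*Proof.* The parameter $\alpha_*/q$ was rejected, so Lemma 1 applies to it. Together with (2.2) this gives

$$d_{\alpha_*}\le\frac{\delta^p}{p\,\alpha_*}\le\kappa\,\varphi((\tau+1)\delta).$$

The parameter $\alpha_*$ was accepted, so $\|F(x_{\alpha_*}^\delta)-y\|\le r_{\alpha_*}+\delta\le(\tau+1)\delta$. Inserting this into (2.3) gives the other two bounds. Item (ii) follows from (i) and (2.1). □

**Remark 2.** In [6, Theorem 2] one has $C=\tau+1$ and

$$K=\max\Bigl\{1,\ \kappa\cdot\frac{2^{p-1}(\tau^p+1)}{(\tau-1)^p}\Bigr\}.$$

The factor next to $\kappa$ always exceeds $1$, and it equals $442$ for $p=2$, $\tau=1.1$. So Theorem 2 contains that result.

Item (ii) in [6] names only $x_{\alpha_*}^\delta$. The membership of $x_{\alpha_*/q}^\delta$ is supplied there by the convention recalled in Remark 1, and the proof there uses it. Appendix A.2 shows that the assertion is false without it.

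**4.2.2. The Lepskiĭ principle.** Here $E$ is a metric. Fix $m>1$ and $c\ge2$, and let

$$\Psi(\alpha):=\frac{c\,\delta^p}{\beta\alpha},\qquad G:=\{\alpha_1,\dots,\alpha_m\}.$$

Let $\alpha_*$ be the largest $\alpha\in G$ that passes the test

$$E(x_{\alpha'}^\delta,x_\alpha^\delta)\le2\Psi(\alpha')\qquad\text{for all }\alpha'\in G\text{ with }\alpha'<\alpha.$$

**Theorem 3.** *Let $p>1$ and $\alpha_{AP}\le\alpha_0$. Suppose that $E(x_{\alpha_m}^\delta,x^\dagger)\le\Psi(\alpha_m)$, and that $x_\alpha^\delta\in\mathcal M$ for all $\alpha\in G$ with $\alpha\le\alpha_*/q$. Then*

$$E(x_{\alpha_*}^\delta,x^\dagger)\le\frac{3c}{q\beta}\,\varphi(\delta).$$

*Proof.* We write out the standard balancing argument (cf. [9]). Let $\alpha_+$ be the largest element of $G$ such that $E(x_\alpha^\delta,x^\dagger)\le\Psi(\alpha)$ for all $\alpha\in G$ with $\alpha\le\alpha_+$. Since $\Psi$ decreases, the triangle inequality shows that $\alpha_+$ passes the test. Hence $\alpha_+\le\alpha_*$, and

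$$E(x_{\alpha_*}^\delta,x^\dagger)\le E(x_{\alpha_*}^\delta,x_{\alpha_+}^\delta)+E(x_{\alpha_+}^\delta,x^\dagger)\le3\Psi(\alpha_+).$$

If $\alpha_+=\alpha_1$, then $\alpha_+/q=\alpha_0\ge\alpha_{AP}$. Otherwise the error at $\alpha_+/q$ exceeds $\Psi(\alpha_+/q)$, and Lemma 2 forces $\alpha_+/q>\alpha_{AP}$. In both cases $\Psi(\alpha_+)\le\Psi(q\alpha_{AP})=c\,\varphi(\delta)/(q\beta)$. □

**Remark 3.** The choice $c=1/p+C_p>2$ gives the rule and the bound of [6, Theorem 3]. We have stated two conditions that the proof there uses implicitly. One is the membership in $\mathcal M$ one grid point beyond $\alpha_*$, which is again covered by Remark 1. The other is $\alpha_{AP}\le\alpha_0$, which holds for small $\delta$ because $\varphi(\delta)\ge\delta\varphi(1)$ for $\delta\le1$.

## 5. Concluding discussion

The whole proof of Theorem 2 consists of (2.1)–(2.3), the display in Lemma 1, and one substitution. It uses neither convexity of $\mathcal R$ nor any regularity of $F$. Of the minimizing property it uses only the comparison with $x^\dagger$. Bounding $\alpha_*$ through the last rejected parameter is a classical strategy, used in [6] and, for example, in [8]. The simplification lies in how that bound is obtained.

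The membership hypotheses of Theorem 2 are automatic for small $\delta$ if $\mathcal M$ contains a sublevel set $\{x\in\mathcal D(F):\mathcal R(x)\le\mathcal R(x^\dagger)+\varepsilon\}$ with $\varepsilon>0$. Indeed, (2.2) gives $d_{\alpha_*/q}<0$, so $x_{\alpha_*/q}^\delta\in\mathcal M$, as was also observed in [7]. The upper bound for $d_{\alpha_*}$ needs only this membership. It places $x_{\alpha_*}^\delta$ in $\mathcal M$ as soon as $\kappa\,\varphi((\tau+1)\delta)\le\varepsilon$.

An immediate stop does not affect the rates (2.4), provided that $x_{\alpha_1}^\delta\in\mathcal M$ (cf. [6, Section 5]). In that case $d_{\alpha_1}\le\delta^p/(p\alpha_1)=\mathcal O(\varphi(\delta))$, and (2.3) applies as before.

## Appendix A. Two examples

In both examples $X=Y=\mathbb R$, $x^\dagger=y=0$ and $y^\delta=\delta$.

### Appendix A.1. The constant $\kappa$

We show that $\kappa$ cannot be lowered in the upper bound for $d_{\alpha_*}$ when, as here, no structure is imposed on $\mathcal D(F)$. For $\sigma>\tau$ put

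$$a:=\varphi((\sigma+1)\delta),\qquad b:=\frac{a}{q(\sigma^p-1)},\qquad\alpha_1:=\frac{(\sigma^p-1)\delta^p}{pa}.$$

On $\mathcal D(F)=\mathcal M=\{-a,0,b\}$ let $F$ take the values $(\sigma+1)\delta$, $0$ and $\delta$, respectively. Let $\mathcal R(x)=|x+a|$. Then (1.2) holds with $E=0$.

Direct evaluation shows that $\mathcal T_{\alpha_1}^\delta$ is minimal at $-a$ and $0$, and that $\mathcal T_{\alpha_2}^\delta$ is minimal at $0$ and $b$. Choose $x_{\alpha_1}^\delta=-a$ and $x_{\alpha_2}^\delta=b$. Then $\alpha_*=\alpha_2$ and $d_{\alpha_*}=b$, which tends to $\kappa\,\varphi((\tau+1)\delta)$ as $\sigma\downarrow\tau$.

### Appendix A.2. The rejected minimizer must be covered by (1.2)

Let $F(x)=x|x|$ on $\mathbb R$, $\mathcal R(x)=|x+1|$, $p=2$, $\tau=1.01$ and $\delta<1$. Assumption VI holds on $\mathcal M=[0,\infty)$ with $E(x,0)=|x|$, $\beta=1$ and $\varphi(t)=t$.

The accepted minimizer $x=x_{\alpha_*}^\delta$ satisfies $-\sqrt\delta/10\le x\le\sqrt{2.01\,\delta}$. Stationarity gives

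$$\alpha_*=2|x|\,(\delta-x|x|)\le2\tau\delta|x|,$$

so there is no immediate stop for small $\delta$. If $x\le\sqrt\delta/10$, then $\alpha_*\le0.202\,\delta^{3/2}$, and

$$\mathcal T_{\alpha_*}^\delta(x)-\mathcal T_{\alpha_*}^\delta(\sqrt\delta)\ge\tfrac12(0.99\,\delta)^2-1.1\,\alpha_*\sqrt\delta>0.$$

This contradicts minimality, so $x>\sqrt\delta/10$. Thus $x_{\alpha_*}^\delta\in\mathcal M$ for all small $\delta$, but the error is not $\mathcal O(\varphi(\delta))$.
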